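# Super-Resolution Off the Grid at the Optimal Cutoff Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-resolution asks for the locations of $k$ point sources in $\mathbb R^d$, given noisy Fourier measurements of bounded frequency. Huang and Kakade showed that sources with Euclidean separation $\Delta$ can be recovered stably in time $\mathrm{poly}(k,d)$, using frequencies whose coordinates are $O(\sqrt{\log k\,\log(kd)}/\Delta)$. We determine the order of the cutoff frequency that stable recovery requires.

- Cutoff $O(\sqrt{\min(d,\log k)}/\Delta)$ suffices. The algorithm runs in polynomial time, takes $O(k^2\log^2k+dk\log k)$ measurements, and has a smaller error bound than theirs.
- At any cutoff of smaller order, every algorithm amplifies the noise by a factor superpolynomial in $k$.
- Lower cutoffs remain usable, at a cost that does not grow exponentially with $d$. At cutoff $O(\sqrt m/\Delta)$, a $\mathrm{poly}(k,d)$-time algorithm amplifies the noise by at most $\sqrt d\,\exp(k^{2/m}\,\mathrm{polylog}\,k)$. The exponent $\Theta(1/m)$ is optimal up to a constant factor.

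The main tool is an Ingham-type inequality in which the entropy of a $k\times k$ matrix takes the place of the dimension.

## 1 Introduction

We use the model of Huang and Kakade [6]. A signal consists of $k\ge2$ sources $\mu_1,\dots,\mu_k\in[-1,1]^d$ with complex weights, where
$$0<w_{\min}\le |w_j|\le1,\qquad \|\mu_j-\mu_l\|_2\ge\Delta\quad(j\ne l).$$
The algorithm knows $k$ and $\Delta$. A measurement at frequency $s\in\mathbb R^d$ returns
$$\tilde f(s)=f_w(s)+z(s),\qquad f_w(s)=\sum_{j=1}^k w_je^{\mathrm i\pi\langle\mu_j,s\rangle},\qquad |z(s)|\le\epsilon_z .$$
The noise is otherwise arbitrary. The *cutoff frequency* is the largest value of $\|s\|_\infty$ that the algorithm queries.

**Definition 1.1 (Error).** The error of estimates $\hat\mu_1,\dots,\hat\mu_k$ is $\max_j\|\hat\mu_j-\mu_j\|_2$, minimized over relabelings.

**Definition 1.2 (Stable recovery).** An algorithm has *amplification* $\kappa$ if, with probability at least $0.9$, its error is at most $\kappa\epsilon_z$. It is *stable* if $\kappa=\mathrm{poly}(k,d)$ when $w_{\min}$ is a constant.

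On the line, stable recovery has a threshold at a cutoff of order $1/\Delta$ [15]. We locate this threshold when both $k$ and $d$ are large.

### 1.1 This work

**Theorem 1.3 (Informal version of Theorems 3.1–3.3).** Stable recovery in polynomial time is possible with cutoff $O(\sqrt{\min(d,\log k)}/\Delta)$. For $d\le\mathrm{poly}(k)$, stable recovery is impossible with any cutoff of smaller order. For such $d$, and cutoff $A/\Delta$ with $C\le A\le c\sqrt{\min(d,\log k)}$, the best worst-case amplification satisfies
$$\log\log\kappa=\Theta\!\left(\frac{\log k}{A^2}+\log\log k\right).$$
This rate is attained with $\mathrm{poly}(k,d)$ measurements and operations.

All our measurements are non-adaptive, and their number does not depend on $\Delta$.

| | cutoff $\times\,\Delta$ | measurements |
|---|---|---|
| Multivariate Prony [12] | $\sqrt d\log d$ | exponential in $d$ |
| Sparse Fourier transform [8] | $d^{4.5}\log(kd)\log d$ | $\tilde O(k\log\frac1\Delta)$ for fixed $d$ |
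| Sparse Fourier transform [10] | $d^{5/2}\log k$ (Euclidean radius) | $\tilde O(kd\log\frac1\Delta)$ |
| Huang–Kakade [6] | $\sqrt{\log k\,\log(kd)}$ | $(k\log k+d)^2$ |
| **Theorem 3.1** | $\sqrt{\min(d,\log k)}$, optimal | $k^2\log^2k+dk\log k$ |
| **Theorem 3.2** | $\sqrt m$, for any $m\le\log_2k$ | $\mathrm{poly}(k,d)$ |

*Table 1. Constant factors are omitted. In the last row the amplification is $\sqrt d\exp(k^{2/m}\,\mathrm{polylog}\,k)$.*

### 1.2 Comparison to related work

Theorem 3.1 differs from the main theorem of [6] in three ways.

1) The cutoff drops by a factor of at least order $\sqrt{\log(kd)}$. It stays bounded as $d\to\infty$, and it has a matching lower bound.

2) For $\Delta\le2$ and fixed failure probability, the amplification improves from $\sqrt d\,k^5w_{\max}/(\Delta w_{\min}^2)$ to $\sqrt d\,k^{3.5}/w_{\min}$.

3) The number of measurements is linear in $d$ rather than quadratic.

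Our decoder is a variant of their randomized matrix pencil. The sampling distributions and their analysis are new.

**Ingham-type inequalities.** Ingham's inequality [7] and its multivariate versions [11, 12, 14] bound the smallest singular value of a Fourier matrix independently of $k$. Under Euclidean separation they need a cutoff that grows at least like $\sqrt d/\Delta$. Our cosine window comes from this literature. The $\sqrt d$ branch of our bound is what Ingham's method gives, and our contribution is the $\sqrt{\log k}$ branch.

**Sparse Fourier transforms.** Jin, Liu and Song [8] and Kalavasis, Kothari, Li and Zampetakis [10] need only a near-linear number of measurements in $k$, but their cutoffs are polynomial in $d$. We do not match their measurement counts or their noise tolerance.

**Lower bounds.** Below a critical cutoff, the amplification is $\exp(\Omega(k))$ on the line (Moitra [15]) and $\exp(\Omega(\sqrt k))$ in the plane (Chen and Moitra [2]). Regev and Vijayaraghavan [17] match moments in about $\log k$ dimensions to show that Gaussian mixtures need separation $\sqrt{\log k}$. Theorem 3.3 adapts this moment-matching idea.

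**Borrowed tools.** The principle that slow entropy growth forces approximate invariance comes from random walks on groups [9]. We measure invariance by the Wigner–Yanase skew information [19]. Lemma 3.8 is a quantitative analogue of the Eakin–Sathaye theorem on reductions of ideals [4]. The sampling step in Theorem 3.1 is the standard one from least squares approximation [3].

### 1.3 Notation

The letters $C,c$ denote positive universal constants, and $\log$ is the natural logarithm. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $[X,Y]=XY-YX$. Put
$$v(s)=\big(e^{\mathrm i\pi\langle\mu_j,s\rangle}\big)_{j\le k},\qquad D_s=\operatorname{diag}v(s).$$
We write $f_w$ for arbitrary $w\in\mathbb C^k$, keeping the sources fixed.

Let $\nu_R$ be the product distribution on $[-R,R]^d$ whose coordinates have density $R^{-1}\cos^2(\pi s/2R)$.

A *state* is a positive semidefinite $k\times k$ matrix $\sigma$ of trace one. Its entropy $H(\sigma)=-\operatorname{tr}\sigma\log\sigma$ lies in $[0,\log k]$.

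Vectors in $\mathbb C^k$ are multiplied entrywise. The set $\operatorname{aco}E$ consists of all combinations $\sum c_ae_a$ with $e_a\in E$ and $\sum|c_a|\le1$. For $K\subset\mathbb C^k$, let $K^t=\operatorname{aco}\{z_1\cdots z_t:z_i\in K\}$.

## 2 Warm-up

This section is motivation, and the proofs do not depend on it.

### 2.1 Revisiting Gaussian sampling

A matrix pencil is stable when the Gram matrix $G=\mathbb E\,\overline{v(s)}v(s)^\top$ has no very small eigenvalue. In [6], $s$ is Gaussian with standard deviation of order $\sqrt{\log k}/\Delta$. The off-diagonal entries of $G$ are then $O(1/k)$, and $G$ is diagonally dominant. The largest sampled coordinate exceeds the standard deviation by a factor $\sqrt{\log(kd)}$.

A different distribution cannot make every off-diagonal entry this small at a cutoff below order $\log k/\Delta$. Suppose $|s_1|\le R$ and $|\mathbb Ee^{\mathrm i\pi xs_1}|\le1/k$ for all $|x|\ge\Delta$. The Phragmén–Lindelöf principle gives $1\le e^{\pi R\Delta}/k$, so $R\ge\log k/(\pi\Delta)$.

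### 2.2 A toy example

At our cutoff, $G$ can indeed be far from the identity. Place sources at $0,re_1,\dots,re_{k-1}$, draw $s\sim\nu_R*\nu_R$, and let $a=\mathbb Ee^{\mathrm i\pi rs_1}$. The function
$$f_w(s)=\sum_{i<k}\big(e^{\mathrm i\pi rs_i}-a\big)$$
is a sum of independent centered terms, so $\mathbb E|f_w|^2\le k-1$. Its weight at the origin is $-(k-1)a$. For a suitable $r\in[\Delta,2\Delta]$, the number $a$ has order $(R\Delta)^{-6}$. When $R\Delta$ has order $\sqrt{\log k}$, the matrix $G$ therefore has an eigenvalue of at most $\mathrm{polylog}(k)/k$.

The example is consistent with the weaker inequality $\mathbb E|f_w|^2\ge c\|w\|_1^2/k$. We prove this inequality for every separated configuration, and it is enough for recovery.

## 3 Main Results

### 3.1 The algorithm

Let $h=\min(1/2,1/\Delta)$.

> **Algorithm 1.** *Input:* a sample size $n$ and a distribution $\mathcal D$ on $\mathbb R^d$.
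>
> 1. **Measure.** Draw $s_1,\dots,s_n\sim\mathcal D$ and a uniform $u\in[-1/\Delta,1/\Delta]^d$, all independently. For $a,b\le n$ and $1\le i\le d$, set
> $$\tilde M_0[a,b]=\tfrac1n\tilde f(s_a-s_b),\qquad \tilde M_1[a,b]=\tfrac1n\tilde f(s_a-s_b+u),$$
> $$\tilde y_0[a]=\tfrac1{\sqrt n}\tilde f(s_a),\qquad \tilde y_i[a]=\tfrac1{\sqrt n}\tilde f(s_a+he_i).$$
> 2. **Diagonalize.** Let the columns of $P$ be the top $k$ left singular vectors of $\tilde M_0$. Compute left eigenvectors $g_1,\dots,g_k$ of $(P^*\tilde M_1P)(P^*\tilde M_0P)^{-1}$.
> 3. **Locate.** Output
> $$\hat\mu_{j,i}=\frac1{\pi h}\arg\frac{g_jP^*\tilde y_i}{g_jP^*\tilde y_0},\qquad \arg\in(-\pi,\pi].$$
> If any step is undefined, output zeros.

The algorithm takes $2n^2+(d+1)n$ measurements. It uses $O(n^3+dn^2)$ arithmetic operations, counting matrix decompositions as cubic, as in [6]. If $\mathcal D$ is supported in $[-B,B]^d$, the cutoff is at most $2B+1/\Delta$.

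The analysis depends on the normalized *characteristic matrix*
$$V\in\mathbb C^{n\times k},\qquad V_{aj}=n^{-1/2}e^{\mathrm i\pi\langle\mu_j,s_a\rangle}.$$

### 3.2 Guarantees

**Theorem 3.1 (Stable recovery).** Let $\delta\in(0,1)$, and run Algorithm 1 with
$$R=\frac{26\sqrt{\min(d,\log k)}}{\Delta},\qquad \mathcal D=\nu_R*\nu_R,\qquad n=\lceil32k\log(2k/\delta)\rceil .$$
The cutoff is at most $106\sqrt{\min(d,\log k)}/\Delta$. With probability at least $1-\delta$, for every admissible noise, the error is at most
$$C\,\frac{\sqrt d\,k^{3.5}}{h\,\delta\,w_{\min}}\,\epsilon_z .$$

*Proof.* The cutoff is at most $4R+1/\Delta$, which gives the first assertion.

Let $G=\mathbb E_{\mathcal D}\,\overline{v(s)}v(s)^\top$. Lemma 3.7 states that $w^*Gw\ge\|w\|_1^2/(4k)$ for all $w$. Hence $G\succeq I/(4k)$. Since $|f_w(s)|\le\|w\|_1$, every $s$ also satisfies
$$\|G^{-1/2}\overline{v(s)}\|_2^2=\sup_{w\ne0}\frac{|f_w(s)|^2}{w^*Gw}\le4k .$$
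By Lemma A.1, $V^*V\succeq G/2\succeq I/(8k)$ except with probability $ke^{-n/(32k)}\le\delta/2$. Apply Lemma 3.4 with $\gamma^2=1/(8k)$. ∎

**Theorem 3.2 (Recovery at lower cutoffs).** Let $1\le m\le\log_2k$ be an integer, and put
$$q=\lceil(2k)^{1/m}\rceil,\qquad t=mq,\qquad R=51\sqrt m/\Delta .$$
Run Algorithm 1 with
$$\mathcal D=(\nu_{R/t})^{*6t}*\nu_{60R}*\nu_{60R},\qquad n=\lceil Ck^4\log k\rceil .$$
The cutoff is $O(\sqrt m/\Delta)$. With probability at least $0.9$, for every admissible noise, the error is at most
$$\exp\!\big(Cm^2k^{2/m}\log^2k\big)\,\frac{\sqrt d}{h\,w_{\min}}\,\epsilon_z .$$

*Proof.* The distribution $\mathcal D$ is supported in $[-126R,126R]^d$, which bounds the cutoff.

Let $\theta=\exp(-Ct^2\log^2k)$. By Lemma 3.10, every $w$ with $\|w\|_1=1$ satisfies $\mathbb P_{\mathcal D}(|f_w(s)|\ge\theta)\ge ck^{-3}$. So for some $\zeta\in\{\pm1,\pm\mathrm i\}$, the event $\operatorname{Re}\zeta f_w(s)\ge\theta/2$ has probability at least $ck^{-3}/4$. This event says that $v(s)$ lies in a certain half-space of $\mathbb R^{2k}$.

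By Lemma A.2, with probability at least $0.95$ the sample meets all these half-spaces simultaneously. In that case $\sigma_{\min}(V)\ge\theta/(2\sqrt n)$. Apply Lemma 3.4 with $\delta=0.1$, and use $t\le4mk^{1/m}$. ∎

The next theorem applies to all algorithms, including adaptive ones with unlimited measurements.

**Theorem 3.3 (Lower bound).** Let $1\le m\le d$ be an integer with $6^m\le k$, and let $\Delta\le k^{-1/m}/9$. Suppose that the cutoff is at most $\sqrt m/(1200\Delta)$ and that
$$\epsilon_z\ge k\exp(-mk^{1/m}/12).$$
Then every algorithm has error at least $\Delta/2$, with probability at least $1/2$, on some instance with $w_{\min}\ge1/3$.

*Proof.* Put $b=\lfloor k^{1/m}/6\rfloor\ge k^{1/m}/12$, $N=mb$ and $r=50b/\sqrt m$.

The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. A maximal $1$-separated subset of $[-r,r]^m$ therefore has at least $(100b/\sqrt{2\pi e})^m\ge(24b)^m\ge k+1$ points. Take $k+1$ of them and scale by $\Delta$. As $r\Delta\le1$, we obtain $\Delta$-separated points $x_1,\dots,x_{k+1}\in[-1,1]^m\times\{0\}^{d-m}$.

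Polynomials of degree less than $N$ in $m$ variables form a space of dimension at most $\binom{N+m}m\le(2eb)^m<k$. The vectors $a\in\mathbb R^{k+1}$ with $\sum_ja_jp(x_j)=0$ for all such polynomials $p$ thus form a space of dimension at least two. Let $a$ be an extreme point of its intersection with $[-1,1]^{k+1}$. At least two coordinates of $a$ have modulus one, say $a_1$ and $a_2$.

Set $w=(0,-a_2/3,2/3,\dots,2/3)$ and $w'=w+a/3$. Each defines a signal with exactly $k$ sources, whose weights have moduli in $[1/3,1]$. The point $x_1$ is a source of the second signal and is at distance at least $\Delta$ from all sources of the first. So no output has error below $\Delta/2$ for both.

Within the cutoff, $|\pi\langle x_j,s\rangle|\le\pi N/24$. Taylor's theorem gives
$$\Big|\frac13\sum_ja_je^{\mathrm i\pi\langle x_j,s\rangle}\Big|\le\frac{k+1}3\Big(\frac{e\pi}{24}\Big)^N\le ke^{-N}\le\epsilon_z .$$
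The noise can therefore make the two signals produce identical data. ∎

### 3.3 Key Lemmas

**Stability of the matrix pencil.** We first reduce recovery to a bound on $\sigma_{\min}(V)$.

**Lemma 3.4.** Suppose $\sigma_{\min}(V)\ge\gamma>0$. With probability at least $1-\delta/2$ over $u$, for every admissible noise, Algorithm 1 has error at most $C\sqrt d\,k^{2.5}\epsilon_z/(h\delta\gamma^2w_{\min})$.

*Proof.* Put $D=D_u$, $W=\operatorname{diag}w$ and $g=\delta/(3k^2)$. The columns of $V$ are unit vectors, so $\gamma\le1$.

*1. The eigenvalue gap.* For $j\neq l$, the variable $Y=\langle u,\mu_j-\mu_l\rangle$ has a log-concave density $p$ and variance at least $1/3$. Hence $p\le\sqrt3$, and unimodality gives $\sum_{a\in\mathbb Z}p(y+2a)\le\sqrt3+1/2$ for all $y$. Since $|e^{\mathrm i\pi Y}-1|\ge2\operatorname{dist}(Y,2\mathbb Z)$, we get $\mathbb P(|D_{jj}-D_{ll}|<g)\le3g$. With probability at least $1-\delta/2$, all the gaps are at least $g$. Assume this from now on.

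Put $\beta=\sqrt k\,\epsilon_z/(g\gamma^2w_{\min})$. We must bound the error by $C\beta\sqrt d/h$. The error never exceeds $2\sqrt d/h$, so we may assume $\beta\le1/500$.

*2. The projection.* The noiseless data are
$$M_0=VWV^*,\qquad M_1=VDWV^*,\qquad y_0=Vw,\qquad y_i=VD_{he_i}w .$$
Each is perturbed by at most $\epsilon_z$ in norm. Thus $\|(I-PP^*)M_0\|\le2\epsilon_z$. The matrix $M_0$ has the same range as $V$, and its $k$th singular value is at least $\gamma^2w_{\min}$. So $I-PP^*$ has norm at most $1/2$ on this range, and $U=P^*V$ satisfies $\sigma_{\min}(U)\ge\gamma/2$. We can therefore write
$$P^*\tilde M_0P=U(W+Z_0)U^*,\qquad P^*\tilde M_1P=U(DW+Z_1)U^*,$$
with $\|Z_0\|,\|Z_1\|\le4\epsilon_z/\gamma^2\le w_{\min}/2$.

*3. The eigenvectors.* The matrix diagonalized by the algorithm is $U(D+F)U^{-1}$, where $F=(Z_1-DZ_0)(W+Z_0)^{-1}$. We have $\|FW\|\le16\epsilon_z/\gamma^2$ and $\|F\|\le g/4$. By the Bauer–Fike theorem and continuity, $D+F$ has exactly one eigenvalue $\lambda$ within $g/4$ of each $D_{jj}$.

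Let $r$ be a unit left eigenvector for this eigenvalue. Then $r(D-\lambda)=-rF$, and $|D_{ll}-\lambda|\ge3g/4$ for $l\ne j$. This gives $\sum_{l\ne j}|r_l|^2\le1/9$, so $|r_j|\ge1/2$. Multiplying the same identity by $W$ and using Cauchy–Schwarz gives $\sum_{l\ne j}|r_lw_l|\le22\beta w_{\min}$.

*4. The locations.* After relabeling and scaling, $g_j=rU^{-1}$. Hence
$$\big|g_jP^*\tilde y_i-r_jw_je^{\mathrm i\pi h\mu_{j,i}}\big|\le22\beta w_{\min}+2\epsilon_z/\gamma\le48\beta\,|r_jw_j| .$$
The same bound holds for $|g_jP^*\tilde y_0-r_jw_j|$. Since $|\pi h\mu_{j,i}|\le\pi/2$, the computed argument is within $100\beta$ of $\pi h\mu_{j,i}$. Summing the squared errors over the $d$ coordinates finishes the proof. ∎

**Conditioning at the optimal cutoff.** Averaging a state over one coordinate of the frequency raises its entropy. The next lemma shows that if the increase is small, then the averaged state nearly commutes with that coordinate of the sources.

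**Lemma 3.5 (One coordinate).** Let $\tau$ be a state and $X=\operatorname{diag}(x_1,\dots,x_k)$ a real matrix. Let $s$ be a single coordinate of $\nu_R$, and put $\tau_s=e^{\mathrm isX}\tau e^{-\mathrm isX}$ and $\sigma=\mathbb E\tau_s$. Then
$$\|[X,\sqrt\sigma]\|_F^2\le\frac{1568}{R^2}\min\{1,\;H(\sigma)-H(\tau)\}.$$

*Proof.* Replacing $X$ by $RX$, we may assume $R=1$. The density of $s$ is then $\psi^2$, where $\psi(s)=\cos(\pi s/2)\mathbf 1_{|s|\le1}$. Put
$$\phi_x(s)=e^{\mathrm ixs}\psi(s),\qquad \chi(x)=\mathbb Ee^{\mathrm ixs}\in\mathbb R,\qquad x_{jl}=x_j-x_l,$$
$$J=\sum_{j,l}|(\sqrt\tau)_{jl}|^2\big(1-\chi(x_{jl})^2\big)\le1 .$$

*1. Entropy controls $J$.* The mean minimizes expected squared distance, so Lemma A.4(a,b) gives
$$H(\sigma)-H(\tau)\ge\mathbb E\|\sqrt{\tau_s}-\sqrt\sigma\|_F^2\ge\mathbb E\|\sqrt{\tau_s}-\mathbb E\sqrt{\tau_s}\|_F^2=J .$$

*2. An operator with approximate eigenvectors $\phi_x$.* Let $Q$ be the orthogonal projection onto $\psi^\perp$ in $L^2(\mathbb R)$, and let $Z=Q(-\mathrm i\frac d{ds})Q$. This operator is symmetric on the span of the $\phi_x$, because $\psi$ vanishes at $\pm1$. From $Q\phi_x=\phi_x-\chi(x)\psi$ we compute
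$$(Z-x)\phi_x=-x\chi(x)\,\psi-\mathrm i\,Q\big[(e^{\mathrm ixs}-\chi(x))\psi'\big].$$
The two terms are orthogonal. We have $|x\chi(x)|\le|x|$, and integration by parts gives $|x\chi(x)|\le\int|(\psi^2)'|=2$. Also $|e^{\mathrm ixs}-\chi(x)|\le2\min(1,|x|)$ for $|s|\le1$, and $\|\psi'\|_2^2=\pi^2/4$. Thus $\|(Z-x)\phi_x\|_2^2\le14\min(1,x^2)$.

Since $\psi^2\ge1/2$ on $[-1/2,1/2]$,
$$1-\chi(x)^2\ge1-|\chi(x)|\ge\frac12\Big(1-\Big|\frac{\sin(x/2)}{x/2}\Big|\Big)\ge\frac{\min(1,x^2)}{56}.$$
The last step uses $1-|\sin y/y|\ge\min(1,y^2)/7$. We conclude that
$$\|(Z-x)\phi_x\|_2^2\le784\,\big(1-\chi(x)^2\big).\tag{1}$$
Compress $Z$ to the finite-dimensional space $\mathcal H=\operatorname{span}\{\phi_{x_{jl}}\}$. The compression is Hermitian and still satisfies (1) for each $x=x_{jl}$.

*3. A factorization of $\sigma$.* Let $B$ be the matrix whose $j$th row, in an orthonormal basis of $\mathbb C^k\otimes\mathcal H$, is
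$$\sum_l(\sqrt\tau)_{jl}\;e_l\otimes\phi_{x_{jl}} .$$
Then $(BB^*)_{jj'}=\tau_{jj'}\chi(x_{jj'})=\sigma_{jj'}$. Let $Y$ be the transpose of the Hermitian matrix $X\otimes I+I\otimes Z$. The $j$th row of $XB-BY$ is
$$\sum_l(\sqrt\tau)_{jl}\;e_l\otimes(x_{jl}-Z)\phi_{x_{jl}} .$$
By (1), $\|XB-BY\|_F^2\le784J$. Lemma A.5 now gives $\|[X,\sqrt\sigma]\|_F^2\le1568J$. ∎

The entropy increases from all $d$ coordinates add up to at most $\log k$. This is how the dimension leaves the bound.

**Lemma 3.6 (Main technical lemma).** Let $\sigma_0$ be a state, and let $\sigma=\mathbb E\,D_s\sigma_0D_s^*$ with $s\sim\nu_R$. Suppose that
$$(R\Delta)^2\ge640\min\{d,\;H(\sigma)-H(\sigma_0)\}.$$
Then $\operatorname{tr}(\sigma S\sigma S^*)\ge1/(4k)$ for every diagonal unitary $S$.

*Proof.* Let $X_i=\pi\operatorname{diag}(\mu_{1,i},\dots,\mu_{k,i})$, and let $\mathcal E_i(\tau)=\mathbb E\,e^{\mathrm is_iX_i}\tau e^{-\mathrm is_iX_i}$ be the average over the $i$th coordinate of $s$. These maps commute with each other and with conjugation by diagonal unitaries. Put $\sigma_i=\mathcal E_i\cdots\mathcal E_1\sigma_0$, so that $\sigma_d=\sigma$. Put $\tau_i=\mathcal E_d\cdots\mathcal E_{i+1}\sigma_{i-1}$, so that $\mathcal E_i\tau_i=\sigma$.

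By Lemma A.4(a), $H(\mathcal E_i\tau)-H(\tau)$ is the average relative entropy of the conjugates of $\tau$ with respect to $\mathcal E_i\tau$. By commutation and Lemma A.4(c), it cannot increase when $\tau$ is replaced by $\mathcal E_{i'}\tau$. Therefore
$$\sum_{i=1}^d\big(H(\sigma)-H(\tau_i)\big)\le\sum_{i=1}^d\big(H(\sigma_i)-H(\sigma_{i-1})\big)=H(\sigma)-H(\sigma_0).$$
Apply Lemma 3.5 to each pair $(\tau_i,X_i)$ and sum over $i$. Since the sources are $\Delta$-separated,
$$\pi^2\Delta^2\sum_{j\ne l}|(\sqrt\sigma)_{jl}|^2\le\sum_i\|[X_i,\sqrt\sigma]\|_F^2\le\frac{1568}{R^2}\min\{d,\;H(\sigma)-H(\sigma_0)\}.$$
So the off-diagonal entries contribute at most $1/4$ to $\|\sqrt\sigma\|_F^2=1$. It follows that
$$\frac12\le\operatorname{tr}(\sqrt\sigma S\sqrt\sigma S^*)\le\sqrt k\,\|\sqrt\sigma S\sqrt\sigma S^*\|_F=\sqrt{k\operatorname{tr}(\sigma S\sigma S^*)}.\qquad∎$$

For $w$ with $\|w\|_1=1$, let $\xi$ be the unit vector with $\xi_j=\sqrt{|w_j|}$. Let $S$ be a diagonal unitary with $w_j=S_{jj}|w_j|$. Then
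$$(D_s\xi)^*S(D_{s'}\xi)=f_w(s'-s).\tag{2}$$

**Lemma 3.7 (An Ingham-type inequality).** If $(R\Delta)^2\ge640\min(d,\log k)$, then every $w\in\mathbb C^k$ satisfies
$$\mathbb E_{s\sim\nu_R*\nu_R}|f_w(s)|^2\ge\frac{\|w\|_1^2}{4k}.$$

*Proof.* Normalize so that $\|w\|_1=1$, and take $\sigma_0=\xi\xi^*$. Lemma 3.6 applies because $H(\sigma)\le\log k$. By (2), $\operatorname{tr}(\sigma S\sigma S^*)=\mathbb E|f_w(s'-s)|^2$ for independent $s,s'\sim\nu_R$. By symmetry, $s'-s$ has law $\nu_R*\nu_R$. ∎

This completes the proof of Theorem 3.1.

**Conditioning at lower cutoffs.** To use Lemma 3.6 when $(R\Delta)^2$ has order $m$, we need an initial state whose entropy grows by only $O(m)$. The following covering lemma will supply one. From here on, $m,q,t,R,\mathcal D$ are as in Theorem 3.2. Note that $q\ge2$, so $t\ge m+1$.

**Lemma 3.8 (Covering).** Let $K=\operatorname{aco}K$ be a compact set of vectors in $\mathbb C^k$ whose entries have modulus at most one. Put $\Lambda=(kt)^{7t}$. There is a set $\mathcal B\subset K^t$ with $|\mathcal B|\le4^m$ such that
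$$K^{3t}\subset\Lambda^{2t}\operatorname{aco}\bigcup_{b\in\mathcal B}bK^{2t}.$$

*Proof.* We first show that some $\ell_1,\dots,\ell_m\in K$ satisfy
$$K^t\subset\Lambda\operatorname{aco}\bigcup_{i\le m}\ell_iK^{t-1}.\tag{3}$$

*1. Separating functionals.* Suppose not. Let $\|\cdot\|_K$ be the norm on $\operatorname{span}K$ with unit ball $K$. For any $\ell_1,\dots,\ell_m\in\operatorname{span}K$, separation gives a linear functional $F$ on $\mathbb C^k$ such that
$$\sup_{K^t}|F|=1,\qquad |F|\le\|\ell_i\|_K/\Lambda\ \text{ on }\ell_iK^{t-1}\quad(i\le m).$$
By polarization, some $z\in K$ has $|F(z^t)|\ge t!/t^t>e^{-t}$. The separation is strict, so we can choose $F$, and a $z$ with $|F(z^t)|>e^{-t}$, measurably from countable dense sets.

*2. A random choice.* Take a basis in $K$ as in Lemma A.6. Let $y_0,\dots,y_m$ have independent standard complex Gaussian coefficients in this basis. For each tuple $a=(a_1,\dots,a_m)$ of $q$th roots of unity, let $F_a,z_a$ be the choices for $\ell_i=y_i-a_iy_0$.

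Fix $a$ and condition on these $\ell_i$. This fixes $F_a$ and $z_a$. The coefficients of $y_0$ are now Gaussian with some mean and covariance $I/(m+1)$. The coefficient vector of $z_a$ has squared norm at most $k$. So we can write $y_0=y'+\zeta z_a$, where $\zeta$ is a complex Gaussian of variance at least $1/(kt)$, independent of $y'$.

Given $y'$, the value $F_a(y_0^t)$ is a polynomial of degree $t$ in $\zeta$ with leading coefficient $F_a(z_a^t)$. The probability that $\zeta$ lies within $1/(4kt)$ of one of its roots is at most $t\cdot kt/(4kt)^2\le1/8$. Hence, with probability at least $7/8$,
$$|F_a(y_0^t)|\ge(4ekt)^{-t}.\tag{4}$$

By Markov's inequality, $\sum_i\|y_i\|_K\le8kt$ with probability at least $7/8$. Averaging over $a$, we can fix an outcome in which this norm bound holds and (4) holds for at least $\frac34q^m\ge k+1$ tuples $a$.

*3. A rank contradiction.* For $\alpha\in\{0,\dots,q-1\}^m$, let $Y_\alpha=y_0^{t-|\alpha|}y_1^{\alpha_1}\cdots y_m^{\alpha_m}$. Replace the factors $y_i$ by $a_iy_0$, one at a time. Each replacement changes the value of $F_a$ by at most $(8kt)^t/\Lambda$. For tuples satisfying (4), it follows that
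$$\Big|\frac{F_a(Y_\alpha)}{F_a(y_0^t)}-a^\alpha\Big|\le\frac{t\,(32e\,k^2t^2)^t}{\Lambda}\le\frac1k .$$
Keep $k+1$ such tuples. The matrix $(a^\alpha)_{a,\alpha}$ has $k+1$ orthogonal rows, each of norm $q^{m/2}$. The perturbation has Frobenius norm at most $q^{m/2}\sqrt{k+1}/k<q^{m/2}$. So the matrix $(F_a(Y_\alpha))_{a,\alpha}$ has rank $k+1$. This is impossible, because every $Y_\alpha$ lies in $\mathbb C^k$. Thus (3) holds.

*4. Iteration.* Applying (3) $2t$ times gives
$$K^{3t}\subset\Lambda^{2t}\operatorname{aco}\bigcup_{|\alpha|=2t}\ell^\alpha K^t .$$
If $|\alpha|=2mq$, then $\sum_i\lfloor\alpha_i/q\rfloor\ge m$. So $\ell^\alpha\in\ell^{q\beta}K^t$ for some multi-index $\beta$ with $|\beta|=m$. Take $\mathcal B=\{\ell^{q\beta}:|\beta|=m\}$, which has at most $\binom{2m-1}m\le4^m$ elements. ∎

Lemma 3.8 will yield one frequency at which $f_w$ is not too small. The next lemma passes from one frequency to a set of positive probability. For a distribution $\lambda$ on $\mathbb R^d$ and $0<p\le1/2$, define the closed set
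$$T(\lambda,p)=\Big\{s:\ \mathbb P_{s'\sim\lambda}\big(|f_w(s')|\ge|f_w(s)|/k\big)\ge p\ \text{ for all }w\in\mathbb C^k\Big\}.$$
If $\lambda$ is symmetric, then so is $T(\lambda,p)$, as conjugating $w$ shows.

**Lemma 3.9 (Typical frequencies).**

(a) $\lambda(T(\lambda,p))\ge1-4kp$.

(b) Let $s_i\in T(\lambda_i,p)$ for $i\le r$, and let $s_i'\sim\lambda_i$ be independent. For every $w$,
$$\mathbb P\Big(\big|f_w(\textstyle\sum_is_i')\big|\ge k^{-r}\big|f_w(\textstyle\sum_is_i)\big|\Big)\ge p^r .$$

*Proof.* (a) Draw $s_0,\dots,s_N\sim\lambda$ independently, with $N=\lfloor1/(2p)\rfloor$. Call an index $a$ *exceptional* if $v(s_a)$ is not a combination of at most $k$ of the other vectors with coefficients of modulus at most one. By Lemma A.6 there are at most $k$ exceptional indices. By symmetry, index $0$ is exceptional with probability at most $k/(N+1)\le2kp$.

Now fix $s_0\notin T(\lambda,p)$ and a vector $w$ that witnesses this. With probability at least $1-Np\ge1/2$, we have $|f_w(s_a)|<|f_w(s_0)|/k$ for all $a\ge1$. Index $0$ is then exceptional. Comparing the two bounds proves (a).

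(b) Every translate of $f_w$ has the form $f_{w'}$. So we can replace the $s_i$ by the $s_i'$ one at a time, conditioning on the earlier draws. ∎

**Lemma 3.10 (Lower bound on a non-negligible set).** If $\|w\|_1=1$, then
$$\mathbb P_{s\sim\mathcal D}\Big(|f_w(s)|\ge\exp(-Ct^2\log^2k)\Big)\ge\frac1{1296k^3}.$$

*Proof.* Let $\xi,S$ be as in (2). Put
$$p=\frac1{64k^2},\qquad T=T(\nu_{R/t},p)\cap[-R/t,R/t]^d,\qquad K=\operatorname{aco}\{v(s):s\in T\}.$$
Call $s$ *good* if $s/t\in T$. By Lemma 3.9(a), $s\sim\nu_R$ is good with probability at least $1-1/(16k)$. For good $s$ we have $v(s)=v(s/t)^t\in K^t$.

*1. The initial state.* Let $E=\xi K^{2t}$. Let the columns of $\Gamma$ be a basis chosen from $E$ by Lemma A.6. Put $\theta_i=k^{-1/2}(k^2\Lambda^{2t})^{-i}$, and let $U_i$ be the span of the left singular vectors of $\Gamma$ with singular value at least $\theta_i$. Then:

- every unit vector of $U_i$ lies in $(\sqrt k/\theta_i)E$;
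- every vector of $E$ is within $\sqrt k\,\theta_i$ of $U_i$.

The set $E$ contains a unit vector, so $\|\Gamma\|\ge k^{-1/2}$ and $\dim U_0\ge1$. All these dimensions are at most $k$. Hence some $0\le i\le\log_2k$ satisfies $\dim U_{i+1}\le2\dim U_i$. Fix this $i$. Let $\sigma_0$ be the orthogonal projection onto $U_i$ divided by $\dim U_i$, and let $\sigma=\mathbb E_{s\sim\nu_R}D_s\sigma_0D_s^*$.

*2. The entropy increase.* Take $\mathcal B$ from Lemma 3.8, and put $U'=\sum_{b\in\mathcal B}bU_{i+1}$. Then $\dim U'\le2\cdot4^m\dim U_i$. For good $s$ and a unit vector $x\in U_i$,
$$D_sx\in(\sqrt k/\theta_i)\,\xi K^{3t}.\tag{5}$$
Multiplication by any $b\in\mathcal B$ is a contraction. So Lemma 3.8 places $D_sx$ within $k\Lambda^{2t}\theta_{i+1}/\theta_i=1/k$ of $U'$. The trace of $\sigma$ on $(U')^\perp$ is therefore at most $1/k^2+1/(16k)\le1/k$. By Lemma A.4(d),
$$H(\sigma)-H(\sigma_0)\le\log2+\log(2\cdot4^m)+\frac{\log k}k\le4m .$$

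*3. One frequency where $f_w$ is not too small.* Since $(R\Delta)^2\ge640\cdot4m$, Lemma 3.6 gives
$$\mathbb E\,|(D_sx)^*S(D_{s'}x')|^2=\operatorname{tr}(\sigma S\sigma S^*)\ge\frac1{4k}.$$
Here $s,s'\sim\nu_R$, and $x,x'$ are uniform in an orthonormal basis of $U_i$, all independently. Outcomes in which $s$ or $s'$ is not good contribute at most $1/(8k)$. So some outcome with $s,s'$ good has $|(D_sx)^*S(D_{s'}x')|\ge(8k)^{-1/2}$.

By (5), (2) and the symmetry of $T$, some sum $c_0$ of $6t$ elements of $T$ satisfies $|f_w(c_0)|\ge\theta_i^2/(k\sqrt{8k})$. Put
$$\mathcal P=(\nu_{R/t})^{*6t},\qquad \theta=\frac{k^{-6t}\theta_i^2}{k\sqrt{8k}},\qquad \Omega=\{c\in[-6R,6R]^d:|f_w(c)|\ge\theta\}.$$
Lemma 3.9(b) gives $\mathcal P(\Omega)\ge p^{6t}$. Also $\log(1/\theta)=O(t^2\log^2k)$, because $\log(kt)=O(\log k)$.

*4. From probability $p^{6t}$ to an inverse polynomial.* Put $\eta=1/(9\sqrt k)$ and $p'=\eta/(4k)$. Let
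$$T_1=T(\nu_{60R},p'),\qquad T_2=T(\mathcal P*\nu_{60R},p').$$
Each has probability at least $1-\eta$ under its own distribution. We claim that $\Omega$ meets $T_2-T_1$.

Let $y\sim\nu_{60R}$, and define
$$\Omega'=\{c'\in[-6R,6R]^d:\ \mathbb P(c'+y\notin T_2)\le2\eta\}.$$
Markov's inequality gives $\mathcal P(\Omega')\ge1/2$. The measure $\mathcal P$ is the image of $\nu_R^{\otimes6t}$ under the map $(s_1,\dots,s_{6t})\mapsto\sum_as_a/t$, which is $\sqrt{6/t}$-Lipschitz. The negative log-density of $\nu_R^{\otimes 6t}$ has Hessian at least $\frac{\pi^2}{2R^2}I\succeq\frac4{R^2}I$. By Lemma A.3,
$$\tfrac12p^{6t}\le\mathcal P(\Omega)\mathcal P(\Omega')\le\exp\Big(-\frac{t\operatorname{dist}(\Omega,\Omega')^2}{6R^2}\Big).$$
As $1/p\le k^8$ and $t\ge2$, there are $c\in\Omega$ and $c'\in\Omega'$ with $\|c-c'\|_2^2\le300R^2\log k$.

The *affinity* of two densities $\rho,\rho'$ is $\int\sqrt{\rho\rho'}$. The square root of a coordinate density of $\nu_{60R}$ has a derivative of squared $L^2$ norm $\pi^2/(4(60R)^2)$. So that density and its shift by $a$ have affinity at least $1-\pi^2a^2/(8(60R)^2)$. Affinities multiply over coordinates. Since $\|c-c'\|_\infty\le12R$, the laws of $c+y$ and $c'+y$ have affinity at least
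$$\exp\Big(-\frac{\pi^2\|c-c'\|_2^2}{4(60R)^2}\Big)\ge k^{-1/4}.$$

If $c\notin T_2-T_1$, then $\mathbb P(c+y\in T_2)\le\mathbb P(y\notin T_1)\le\eta$. Cauchy–Schwarz on $T_2$ and on its complement would then bound the affinity by $\sqrt\eta+\sqrt{2\eta}<k^{-1/4}$. This contradiction proves the claim.

Since $T_1$ is symmetric, $c\in T_2+T_1$. Lemma 3.9(b) now gives
$$\mathbb P_{\mathcal D}\big(|f_w(s)|\ge\theta/k^2\big)\ge(p')^2=\frac1{1296k^3}.\qquad∎$$

## 4 Discussions

### 4.1 The trade-off between cutoff and noise

We now derive the remaining assertions of Theorem 1.3. Write the cutoff as $A/\Delta$, and assume $d\le\mathrm{poly}(k)$ and $w_{\min}=1/3$.

Apply Theorem 3.3 with $\Delta=1/(9k)$ and $m=\lceil(1200A)^2\rceil$, and put $L=(\log k)/m$. Whenever $m\le d$ and $L\ge\log6$, every algorithm has
$$\log\kappa\ge\Big(\frac{e^L}{12L}-2\Big)\log k-\log18 .$$
If $k\to\infty$ and $A=o(\sqrt{\min(d,\log k)})$, then $L\to\infty$. The amplification is then superpolynomial in $k$, $d$ and $1/\Delta$. So the cutoff in Theorem 3.1 has optimal order, even if the error bound may contain powers of $1/\Delta$, as it does in [6].

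For $C\le A\le c\sqrt{\min(d,\log k)}$, the same inequality gives $\log\log\kappa\ge\log\log k+L/2$. Theorem 3.2, with $m$ a small constant multiple of $A^2$, gives $\log\log\kappa=O((\log k)/A^2+\log\log k)$. These two bounds agree up to a constant factor.

In particular, for each fixed $\varepsilon>0$, cutoff $O(\varepsilon^{-1/2}/\Delta)$ suffices in every dimension for amplification $\mathrm{poly}(d)\exp(O(k^\varepsilon))$. This cutoff has no logarithmic factor.

### 4.2 Open problems

At cutoff $c\sqrt{\log k}/\Delta$, with $c$ a small constant, our upper bound on the amplification is quasi-polynomial and our lower bound is polynomial. We do not know which is correct.

The pencil takes a number of measurements quadratic in $n$. This is about $k^2$ in Theorem 3.1 and about $k^8$ in Theorem 3.2. We do not know whether a near-linear number suffices for polynomial-time recovery at the optimal cutoff.

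## Auxiliary lemmas

**Lemma A.1 (Matrix Chernoff [18]).** Let $Y_1,\dots,Y_n$ be independent positive semidefinite $k\times k$ matrices with $\mathbb EY_a=I$ and $\|Y_a\|\le L$. Then $\frac1n\sum_aY_a\succeq I/2$ except with probability at most $ke^{-n/(8L)}$.

**Lemma A.2 (Nets for half-spaces [5]).** Fix a distribution on $\mathbb R^N$ and $0<p\le1/2$. With probability at least $0.95$, an i.i.d. sample of size at least $C(N/p)\log(N/p)$ meets every half-space of probability at least $p$.

**Lemma A.3 (Concentration [13, Chapter 2]).** Let $\rho$ be a probability measure with density $e^{-\Phi}$ on an open convex set, where $\nabla^2\Phi\succeq aI$. For all measurable sets $A,B$,
$$\rho(A)\rho(B)\le\exp\big(-a\operatorname{dist}(A,B)^2/4\big).$$

**Lemma A.4 (Entropy [16]).** For states $\tau,\sigma$, write $D(\tau\|\sigma)=\operatorname{tr}\tau(\log\tau-\log\sigma)$.

(a) If $\tau_s$ is a random unitary conjugate of $\tau$ and $\sigma=\mathbb E\tau_s$, then $H(\sigma)-H(\tau)=\mathbb E\,D(\tau_s\|\sigma)$.

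(b) $D(\tau\|\sigma)\ge-2\log\operatorname{tr}(\sqrt\tau\sqrt\sigma)\ge\|\sqrt\tau-\sqrt\sigma\|_F^2$.

(c) If $\mathcal E$ is an average of unitary conjugations, then $D(\mathcal E\tau\|\mathcal E\sigma)\le D(\tau\|\sigma)$.

(d) If $\sigma$ has trace at most $\varepsilon$ on the orthogonal complement of a nonzero subspace $U$, then $H(\sigma)\le\log2+\log\dim U+\varepsilon\log k$.

Part (d) holds because deleting the off-diagonal blocks with respect to $U\oplus U^\perp$ does not decrease entropy.

**Lemma A.5 (Commutators and factorizations; compare [1]).** Let $B$ be a $k\times N$ matrix with $N\ge k$, and let $X,Y$ be Hermitian. Then
$$\|[X,\sqrt{BB^*}]\|_F^2\le2\|XB-BY\|_F^2 .$$

*Proof.* After unitary changes of basis, $B=[\operatorname{diag}(b)\ \ 0]$ with $b_j\ge0$. Put $M=XB-BY$. For $j,l\le k$,
$$b_lM_{jl}-b_j\overline{M_{lj}}=(b_l^2-b_j^2)X_{jl}.$$
By Cauchy–Schwarz, $(b_l-b_j)^2|X_{jl}|^2\le|M_{jl}|^2+|M_{lj}|^2$. Sum over $j$ and $l$. ∎

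**Lemma A.6 (Auerbach basis).** Every compact set $E\subset\mathbb C^k$ contains a basis of its span in which all elements of $E$ have coefficients of modulus at most one.

*Proof.* Choose a basis from $E$ whose determinant, computed in $\operatorname{span}E$, has maximal modulus. Then apply Cramer's rule. ∎
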